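# A short proof of the guarantees for classical and quantum least squares Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doriguello, Luongo, Bao, Rebentrost and Santha showed that a quantum version of the least squares Monte Carlo (LSM) algorithm for optimal stopping matches the accuracy of the classical one, with a quadratically better dependence on the precision. We give a short proof of their theorem. It rests on one deterministic inequality, valid for every probability measure on paths. We apply it to the law of the process for the quantum algorithm, and to the empirical law of the sample for the classical one. The factor $5^T$ in their error bound, where $T$ is the horizon, improves to $(2/\sqrt3)^T$ times a polynomial. We also make explicit two conditions on the basis functions that the original argument uses without stating.

## 1 Introduction

The holder of an American option must decide, date by date, whether to take the current payoff or to wait. This is an optimal stopping problem, and the value of waiting is a conditional expectation that is rarely available in closed form. Regression methods [LS01, TVR01] estimate it from simulations. Since regression coefficients are built from means, these methods are natural candidates for quantum mean estimation [Mon15].

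### 1.1 Problem statement and past results

Let $(X_t)_{t=0}^T$ be a Markov chain with a deterministic starting point, and let $Z_t=z_t(X_t)$ be non-negative bounded payoffs.

**Problem 1.1.** Estimate $U_0:=\sup_\tau\mathbb E[Z_\tau]$, where $\tau$ ranges over stopping times with values in $\{0,\dots,T\}$.

The LSM algorithm of Longstaff and Schwartz [LS01] works backwards in time. At each date it regresses the cash flow of the stopping rule built so far on $m$ basis functions. Clément, Lamberton and Protter [CLP02] proved its convergence, and Egloff [Egl05] and Zanger [Zan09, Zan20] obtained rates through Vapnik–Chervonenkis (VC) theory. Doriguello et al. [DLB+22] introduced the quantum version studied here. Other quantum approaches use interpolation [Miy21] or nested multilevel estimation [SWB26].

The central difficulty is that an error at one date changes the regression target at all earlier dates. The proof in [DLB+22] imports a propagation inequality from [Zan09], which involves the continuation values of the computed rule. A second induction converts these into the true continuation values, at a cost of $5^T$. The simplest earlier argument we know is that of Bayer, Redmann and Schoenmakers [BRS18, Lemma 4.3 and Theorem 4.5]. It bounds the error at each date by the sum of all later errors, which loses at least a factor $2$ per date, and it uses fresh samples at every date.

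### 1.2 Our results

We reprove the main theorem of [DLB+22] for the same two algorithms. Below, $\eta$ is the largest $L^2$ distance from a true continuation value to the span of the corresponding basis functions.

**Theorem 1.2** (Informal version of Corollary 3.5). *With probability at least $1-\delta$, the classical and quantum LSM algorithms estimate $U_0$ with error less than $5^T(\epsilon+\eta)$. Their running times are $\widetilde O(Tm^4(T+m^2)/\epsilon^2)$ and $\widetilde O(T^2m^4/\epsilon)$, respectively. The factor $5^T$ may be replaced by $7T^2(2/\sqrt3)^T$.*

Three observations shorten the proof.

1. After a martingale is subtracted, the loss of the computed rule obeys a one-step inequality on every path. Pythagoras' theorem turns this into a scalar recursion (Lemma 2.1), which replaces both Zanger's inequality and the second induction.
2. The recursion holds for any measure on paths, so the classical algorithm can be analysed on its own sample. No Gram matrix has to concentrate. This also handles the reuse of paths across dates, where [DLB+22] applies Hoeffding's inequality to dependent terms.
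3. The quantum circuit only has to carry the current cash flow. It needs no register for stopping times and no oracle controlled on one.

The martingale is the one from the dual method [Rog02, HK04], and a cash flow corrected in the same way serves for variance reduction in [AKL26]. Counting stopping rules by VC dimension goes back to [Egl05], and working in the empirical norm is standard in regression [GKKW02]. We have not seen Lemma 2.1, or its use with the empirical measure, elsewhere.

The formal statement [DLB+22, Corollary 3.15] needs one correction. It defines a parameter $L$ as a bound on the $L^2$ norms of the basis functions, but its proof uses $L$ to bound more. The quantum algorithm passes $L^2$ to the mean estimator as a bound on the standard deviation of a product of two basis functions. The classical proof treats $L$ as a uniform bound. We state these two conditions, and Appendix A shows that each algorithm can fail under the printed definition alone.

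On a finite state space, which is the setting of that corollary, both conditions hold for a suitable $L$. Theorem 1.2 suppresses $L$, as does its counterpart in [DLB+22], so it is unaffected. In the classical case we also recover the printed bound under the printed definition, by taking a median of runs.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. The law of the chain is $\mathbb P$. We assume $T\ge2$, since there is no regression when $T=1$. Put
$$\gamma:=2/\sqrt3,\qquad \Gamma_T:=1+\gamma+\dots+\gamma^{T-1}<7\gamma^T .$$
Since $\Gamma_T<2^T$ and $T^2\le(5/2)^T$, we have $T^2\Gamma_T<5^T$.

### 2.1 Stochastic optimal stopping problems

Assume $0\le Z_t\le R$ for $t\in[T]$. The Snell envelope $U_t$ and the continuation values $C_t$ are the functions of $X_t$ given by
$$U_T=Z_T,\qquad C_t=\mathbb E[U_{t+1}\mid X_t],\qquad U_t=\max\{Z_t,C_t\}.$$
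This $U_0$ is the value in Problem 1.1, and $C_t=\mathbb E[Z_{\tau_{t+1}}\mid X_t]$ for the optimal stopping time $\tau_{t+1}$ from date $t+1$ [FS16, Theorem 6.18]. The increments
$$\Delta_t:=U_{t+1}-C_t$$
satisfy $|\Delta_t|\le R$ and, by the Markov property, $\mathbb E[\Delta_t\mid X_0,\dots,X_t]=0$.

### 2.2 The least squares Monte Carlo algorithm

For $0<t<T$, let $\vec e_t=(e_{t,1},\dots,e_{t,m})^\top$ be square-integrable functions of $X_t$, with span $\mathscr H_t$. Let $\mathscr H_0$ consist of the constants. Define
$$A_t:=\mathbb E[\vec e_t\vec e_t^{\,\top}],\qquad \eta:=\max_{0<t<T}\ \min_{f\in\mathscr H_t}\|C_t-f\|_{\mathbb P}.$$
We are given $L\ge\max_{t,k}\|e_{t,k}\|_{\mathbb P}$ and a lower bound $\sigma>0$ on the eigenvalues of all the $A_t$. In particular $\sigma\le L^2$.

**Algorithm (LSM).**

1. Set $Y_T:=Z_T$.
2. For $t=T-1,\dots,1$:
   - compute estimates $\widetilde A_t$ and $\widetilde b_t$ of $A_t$ and $b_t:=\mathbb E[Y_{t+1}\vec e_t]$;
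   - solve $\widetilde A_t\widetilde\alpha_t=\widetilde b_t$ and put $F_t:=\widetilde\alpha_t\cdot\vec e_t$;
   - define $Y_t:=Z_t$ where $Z_t\ge F_t$, and $Y_t:=Y_{t+1}$ elsewhere.
3. Compute an estimate $F_0$ of $\mathbb E[Y_1]$ and output $\widetilde U_0:=\max\{Z_0,F_0\}$.

The cash flow $Y_t$ is a function of the path: it is the payoff of the computed stopping rule started at date $t$. Its expectations are taken with the coefficients $\widetilde\alpha_s$ held fixed.

The *classical* algorithm [DLB+22, Algorithm 1] draws $N$ independent paths once and uses sample averages for every estimate. If $\widetilde A_t$ is singular, any solution of these normal equations will do. The *quantum* algorithm [DLB+22, Algorithm 2] uses quantum mean estimation for each entry.

### 2.3 Error analysis of the least squares Monte Carlo algorithm

Fix any $F_t\in\mathscr H_t$ for $0\le t<T$, and define $Y_t$ and $\widetilde U_0$ from them as above. The noise accumulated between date $t$ and exercise is
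$$M_t:=\sum_{s=t}^{T-1}\mathbf 1\{Z_u<F_u\text{ for all }t<u\le s\}\,\Delta_s. \tag{1}$$
Equivalently, $M_{T-1}=\Delta_{T-1}$ and $M_{t-1}=\Delta_{t-1}+\mathbf 1\{Z_t<F_t\}M_t$.

**Lemma 2.1.** *Let $\mu$ be any probability measure on paths from $X_0$ with $\mathscr H_t\subseteq L^2(\mu)$, and let $\Pi_t$ be the orthogonal projection of $L^2(\mu)$ onto $\mathscr H_t$. Suppose that, for $0\le t<T$,*
$$\|C_t-\Pi_tC_t\|_\mu+\|F_t-\Pi_tY_{t+1}\|_\mu+\|\Pi_tM_t\|_\mu\le\theta. \tag{2}$$
*Then $|\widetilde U_0-U_0|\le\Gamma_T\theta$.*

*Proof.* Put $D_t:=C_t-F_t$ and $G_t:=C_t-Y_{t+1}+M_t$. Then $G_{T-1}=0$, and (2) gives
$$\|D_t-\Pi_tG_t\|_\mu\le\theta. \tag{3}$$
For $0<t<T$, the recursions for $Y$ and $M$ give, on every path,
$$G_{t-1}=\begin{cases}\max\{0,C_t-Z_t\}\le\max\{0,D_t\}&\text{if }Z_t\ge F_t,\\ G_t+\max\{0,Z_t-C_t\}\le\max\{G_t,G_t-D_t\}&\text{if }Z_t<F_t.\end{cases}$$
In particular, every $G_t$ is non-negative. Write $G_t=g+h$ with $g=\Pi_tG_t$. Then
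$$0\le G_{t-1}\le\max\{G_t,\,D_t,\,G_t-D_t\}\le|D_t-g|+\max\{g+h,\,g,\,h\}.$$
The square of the last maximum is at most $\frac43(g^2+gh+h^2)$, the three differences being $\frac13(g-h)^2$, $\frac13(g+2h)^2$ and $\frac13(2g+h)^2$. Since $g\perp h$, the integral of $g^2+gh+h^2$ is $\|G_t\|_\mu^2$. Hence, by (3),
$$\|G_{t-1}\|_\mu\le\theta+\gamma\|G_t\|_\mu ,$$
and so $\|G_0\|_\mu\le\Gamma_{T-1}\theta$. Using (3) once more,
$$|\widetilde U_0-U_0|\le|F_0-C_0|=\|D_0\|_\mu\le\theta+\|G_0\|_\mu\le\Gamma_T\theta.\qquad\square$$

The third term of (2) will vanish for the quantum algorithm, and the second for the classical one.

## 3 Quantum algorithm

### 3.1 Computational model

We use the model of [DLB+22]. The state space is finite. Arithmetic operations, comparisons and controlled rotations have unit cost, and rounding errors are neglected. A unitary prepares $\sum_x\sqrt{\mathbb P(x)}\,|x\rangle$, where $x$ ranges over paths, and it or its inverse takes time $T\mathcal T_{\rm samp}$. Reversible queries to $z_t$ and $e_{t,k}$ take times $\mathcal T_z$ and $\mathcal T_e$. Put $\mathcal T:=\mathcal T_{\rm samp}+\mathcal T_z+\mathcal T_e\ge1$. The same symbols denote the classical costs.

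**Theorem 3.1** (Montanaro [Mon15, Theorem 2.5], with the median trick). *Let $f$ be a function of the path, reversibly computable in time $\mathcal T_f$, with standard deviation at most a known $s$. Let $\nu\ge\max\{4,s/\epsilon'\}$. A quantum algorithm estimates $\mathbb E[f]$ to accuracy $\epsilon'$, with failure probability at most $\delta'$, in time*
$$O\big(\nu\,\ell(\nu)\log(2/\delta')\,(T\mathcal T_{\rm samp}+\mathcal T_f)\big),\qquad \ell(\nu):=\log^{3/2}\nu\,\log\log\nu .$$

### 3.2 Quantum least squares Monte Carlo algorithm

Put $\epsilon_0:=\epsilon\sigma^2/(4mRL^2)$. The quantum algorithm makes the following calls to Theorem 3.1.

| Quantity | Accuracy | Failure probability | Bound $s$ |
|---|---|---|---|
| each entry of $A_t$ | $\epsilon_0/m$ | $\delta/(4Tm^2)$ | $L^2$ |
| each entry of $b_t$ | $\epsilon_0/\sqrt m$ | $\delta/(4Tm)$ | $RL$ |
| $\mathbb E[Y_1]$ | $\epsilon$ | $\delta/2$ | $R$ |

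The last two bounds $s$ hold because $0\le Y_t\le R$. The first is valid under the condition
$$\operatorname{Var}(e_{t,k}e_{t,l})\le L^4\quad\text{for all }t,k,l. \tag{4}$$

**Theorem 3.2.** *Assume (4), $\sqrt mRL\ge\sigma$ and $0<\epsilon\le2mRL^2/\sigma$, and put $\nu:=mL(L+R)/\epsilon_0$. With probability at least $1-\delta$, the quantum algorithm satisfies $|\widetilde U_0-U_0|\le\Gamma_T(\epsilon+\eta)$. It runs in time*
$$O\!\left(\frac{T^2m^4}{\epsilon}\,\frac{RL^3(L+R)}{\sigma^2}\,\mathcal T\,\log(Tm/\delta)\,\ell(\nu)\right). \tag{5}$$

*Proof.* Each call has its stated failure probability conditionally on the earlier calls. So with probability at least $1-\delta$ all calls succeed, and we assume that they do.

Apply Lemma 2.1 with $\mu=\mathbb P$. The first term of (2) is at most $\eta$. The third is zero, since the $s$-th summand of (1) has mean zero given $X_0,\dots,X_s$. For $t=0$, the second term is at most $\epsilon$ by the last call.

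For $t>0$ we have $\Pi_tY_{t+1}=\alpha_t\cdot\vec e_t$, where $\alpha_t=A_t^{-1}b_t$ and $|\alpha_t|\le\sqrt mRL/\sigma$. The errors $\widetilde A_t-A_t$ and $\widetilde b_t-b_t$ have operator and Euclidean norm at most $\epsilon_0\le\sigma/2$. Therefore $\widetilde A_t$ is invertible and
$$\frac\sigma2|\widetilde\alpha_t-\alpha_t|\le|\widetilde A_t(\widetilde\alpha_t-\alpha_t)|=|(\widetilde b_t-b_t)-(\widetilde A_t-A_t)\alpha_t|\le\frac{2\epsilon_0\sqrt mRL}{\sigma}.$$
By Cauchy–Schwarz, $\|F_t-\Pi_tY_{t+1}\|_{\mathbb P}\le\sqrt mL\,|\widetilde\alpha_t-\alpha_t|\le\epsilon$. Thus (2) holds with $\theta=\epsilon+\eta$.

It remains to bound the time. The recursion defining $Y_t$ is a straight-line program with $O(Tm)$ queries and arithmetic operations. Writing each intermediate value to a fresh register and then uncomputing [Ben73] evaluates $Y_1$ or $Y_{t+1}e_{t,k}$ reversibly in time $O(Tm\mathcal T)$.

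We have $\nu\ge4m$, and every ratio of $s$ to accuracy in the table is at most $\nu$. There are at most $Tm^2$ calls for the $A_t$, with $T\mathcal T_{\rm samp}+\mathcal T_f=O(T\mathcal T)$. There are at most $Tm$ other calls, for which this cost is $O(Tm\mathcal T)$. The total is $O(T^2m^2\nu\,\mathcal T\log(Tm/\delta)\,\ell(\nu))$, which is (5). It dominates the $O(Tm^3)$ time spent on linear systems. $\square$

### 3.3 The classical algorithm

Because the classical algorithm reuses its paths, we need a form of Hoeffding's inequality that is uniform over a family of sets.

**Fact 3.3** (Dudley; see [Ver18, Theorems 8.1.6 and 8.3.18]). *Let $\mathcal S$ be a family of subsets of $[N]$ of VC dimension at most $v$, where $v\ge1$. Let $\xi_1,\dots,\xi_N$ be independent and centred, with $|\xi_n|\le w_n$. With probability at least $1-\delta$,*
$$\max_{S\in\mathcal S}\Big|\sum_{n\in S}\xi_n\Big|=O\Big(|w|\sqrt{v+\log(2/\delta)}\Big),$$
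*where the implied constant is absolute.*

The cited theorems are applied to the probability measure on $[N]$ proportional to $w_n^2$. With $v\log(N+1)$ in place of $v$, the fact is just Hoeffding's inequality and a union bound over the at most $(N+1)^v$ sets. That weaker form already gives Theorem 1.2, so the citation only removes a logarithm.

**Theorem 3.4.** *There is an absolute constant $K$ such that each of the following has error at most $T^2\Gamma_T(\epsilon+\eta)$ with probability at least $1-\delta$:*

*(a) one run of the classical algorithm with $N\ge K\frac{m^2R^2L^2}{\sigma\epsilon^2}\log\frac2\delta$, provided that $|e_{t,k}|\le L$ for all $t,k$;*

*(b) the median of $\lceil8\log(1/\delta)\rceil$ independent runs with $N\ge Km^2R^2/\epsilon^2$, for arbitrary square-integrable basis functions.*

*One run takes time $O(TN(m^2+m\mathcal T)+Tm^3)$.*

*Proof.* The time bound follows by storing the current value of $Y$ on each path. Apply Lemma 2.1 with $\mu$ the empirical measure of the $N$ paths. The normal equations say that $F_t=\Pi_tY_{t+1}$, so the second term of (2) vanishes.

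*The third term.* Fix $t\le s<T$ and condition on all the paths up to date $s$. This determines an orthonormal basis $(\phi_k)$ of $\mathscr H_t$ in $L^2(\mu)$, of size at most $m$. It also determines the family $\mathcal S$ of all sets
$$\{n\in[N]: Z^{(n)}_u<a_u\cdot\vec e^{\,(n)}_u\text{ for all }t<u\le s\},\qquad a_u\in\mathbb R^m,$$
where $(n)$ marks the $n$-th path. Whatever coefficients the algorithm computes, the $s$-th indicator in (1) selects a member of $\mathcal S$.

By Sauer's lemma, $j\ge m$ affine inequalities in $\mathbb R^m$ have at most $(3j/m)^m$ truth patterns. If $\mathcal S$ shatters $j\ge m$ points, then $2^j\le(3j/m)^{mT}$, which forces $j\le9mT^2$.

The variables $\xi_n=\phi_k^{(n)}\Delta_s^{(n)}/N$ are conditionally independent and centred, and Fact 3.3 applies to them with $|w|=R/\sqrt N$ and $v=9mT^2$. Take a union bound over the at most $mT^2$ triples $(t,s,k)$ and sum over $s$. With probability at least $1-\delta/2$, for every $t$,
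$$\|\Pi_tM_t\|_\mu=\Big(\sum_k\langle\phi_k,M_t\rangle_\mu^2\Big)^{1/2}=O\Big(T^2mR\sqrt{\log(2/\delta)/N}\Big). \tag{6}$$

*The first term.* It vanishes for $t=0$. For $t>0$, let $a_t^*\cdot\vec e_t$ be the projection of $C_t$ onto $\mathscr H_t$ in $L^2(\mathbb P)$, and put $r_t:=C_t-a_t^*\cdot\vec e_t$. Then $\|C_t-\Pi_tC_t\|_\mu\le\|r_t\|_\mu$. The function $r_t$ does not depend on the sample, and $\mathbb E[r_t^2]\le\eta^2$.

In case (a), $\sigma|a_t^*|^2\le\|C_t\|_{\mathbb P}^2\le R^2$, so $|r_t|\le B:=2RL\sqrt{m/\sigma}$. Thus $r_t^2$ has variance at most $B^2\eta^2$. By Bernstein's inequality, with probability at least $1-\delta/2$, for every $t$,
$$\|r_t\|_\mu\le\eta+B\sqrt{\log(2T/\delta)/N}.$$
Together with (6), this gives (2) with $\theta=\eta+T^2\epsilon$ once $K$ is large enough.

In case (b), Markov's inequality gives $\sum_t\|r_t\|_\mu^2\le8(T-1)\eta^2\le T^4\eta^2$ with probability at least $7/8$. Use (6) with $\delta=1/4$. Each run then satisfies (2) with $\theta=T^2(\epsilon+\eta)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the runs do so with probability at least $1-\delta$. $\square$

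We can now state the main theorem of [DLB+22] in its formal version.

**Corollary 3.5.** *Let $\sqrt mRL\ge\sigma$, $0<\epsilon\le2mRL^2/\sigma$ and $\delta\in(0,1)$. The bound*
$$\Pr\big[|\widetilde U_0-U_0|\ge5^T(\epsilon+\eta)\big]\le\delta$$
*is attained by the quantum algorithm, under (4), in time (5). It is attained classically in time*
$$O\!\left(\frac{Tm^4}{\epsilon^2}\,\frac{R^2L^6(L^2+R^2)}{\sigma^4}\,(m^2+m\mathcal T)\log(2m/\delta)\right),$$
*by one run if $|e_{t,k}|\le L$, and by a median of runs in general.*

*Proof.* Recall that $T^2\Gamma_T<5^T$. The quantum claim is Theorem 3.2. For the classical claim, let
$$N_0:=\Big\lceil \frac{m^2L^2(L^2+R^2)}{2\epsilon_0^2}\log\frac{6m^2}{\delta}\Big\rceil$$
be the sample size of [DLB+22]. Since $\sigma\le L^2$, both parts of Theorem 3.4 need only $O(N_0)$ paths in total. The bound on $\epsilon$ gives $N_0\ge m^2\log(2/\delta)$, which absorbs the cost of the linear systems. The time is therefore $O(TN_0(m^2+m\mathcal T))$, as claimed. $\square$

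**Remark 3.6.** These times save a factor $\log T$ in the quantum bound of [DLB+22] and a summand $T$ in the classical one. That paper abbreviates the argument $\nu$ of Montanaro's logarithmic overhead to $mRL/(\epsilon\sigma)$. Two parameter settings differ. We allow an absolute constant in front of $N_0$. We also run the last quantum call at accuracy $\epsilon$ rather than $\epsilon_0$, because the hypotheses allow $\epsilon_0$ to be much larger than $\epsilon$. Any finer accuracy gives the same error bound.

## 4 Linear finite-dimensional spaces of polynomials

Suppose that the chain lives in a cube of $\mathbb R^d$, and that $\mathscr H_t$ consists of the polynomials of degree less than $q$. Suppose also that the continuation values are $n$ times continuously differentiable on the cube, or Lipschitz when $n=1$. Jackson's theorem [Tim63, FN74] gives $\eta\le Jq^{-n}$ for $q>n$, where $J$ depends only on the cube, on $n$ and on the corresponding norms of the $C_t$.

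**Corollary 4.1.** *Let $\Lambda\ge T^2\Gamma_T$, for instance $\Lambda=5^T$, and suppose that $q:=\lceil(\Lambda J/\epsilon)^{1/n}\rceil>n$. Under the hypotheses of Theorems 3.2 and 3.4 with accuracy $\epsilon/\Lambda$, both algorithms have error at most $2\epsilon$ with probability at least $1-\delta$. The quantum time is*
$$\widetilde O\!\left(T^2\mathcal T\,\frac{RL^3(L+R)}{\sigma^2}\,2^{4d}J^{4d/n}\Big(\frac\Lambda\epsilon\Big)^{1+4d/n}\right).$$
*The classical time is $\widetilde O((\Lambda/\epsilon)^{2+4d/n})$, suppressing its dependence on $T,\mathcal T,R,L,\sigma,J,d$.*

*Proof.* We have $\eta\le\epsilon/\Lambda$ and $m\le q^d\le2^d(\Lambda J/\epsilon)^{d/n}$. Substitute these into the two theorems. $\square$

This recovers [DLB+22, Theorem 1.3], where the classical exponent is $2+6d/n$.

## 5 Conclusions

Both LSM algorithms are governed by the recursion $\|G_{t-1}\|\le\theta+\gamma\|G_t\|$, and they differ only in the measure that defines the norm. Doriguello et al. suggested that the exponential dependence on $T$ might be an artefact of the analysis. Appendix B shows that it cannot be removed from a bound in terms of $\eta$: the best base lies between $2^{1/5}\approx1.149$ and $\gamma\approx1.155$.

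We have not revisited their case studies on Brownian motion. Nor do we settle whether a modified quantum algorithm attains (5) without (4).

## A The conditions on the basis functions

Neither appendix is used in the proofs above. In both examples below $T=2$, and $L$ bounds only the $L^2$ norms, as printed in [DLB+22].

**Quantum algorithm.** Let $e_{1,1}=1$ and $e_{1,2}=p^{-1/2}\mathbf 1_B$, where $B$ is an event of probability $p\le1/4$ determined by $X_1$. We may take $L=1$ and $\sigma=1/2$, so the number of oracle calls does not depend on $p$.

The sampling unitary can be chosen within $O(\sqrt p)$ of one under which $B$ never occurs. For the latter, Montanaro's estimator returns exactly $0$ for every entry involving $e_{1,2}$. Hence, as $p\to0$, the matrix $\widetilde A_1$ has a zero row with probability tending to $1$, and the inversion step fails.

**One classical run.** This example reflects the known fragility of least squares under heavy tails [MVZ21]. Take $m=1$ and $(Z_0,Z_1,Z_2)=(0,\frac12,1)$, so that $U_0=R=1$. For a large integer $N$, let $e_{1,1}$ equal $N$ with probability $N^{-4}$, and $1$ otherwise. Then $1\le L^2\le2$, we may take $\sigma=1$, and $\eta\le1/N$. Even (4) holds.

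Set $\epsilon=1/100$ and choose $\delta$ so that $N_0=N$, which makes $\delta=\exp(-\Theta(N))$. With probability at least $N^{-3}/2>\delta$, exactly one sampled path has $e_{1,1}=N$. In that case $\widetilde\alpha_1=(2N-1)/(N^2+N-1)<\frac12$, so all the other paths stop at date $1$. The error is at least $\frac12-\frac1{2N}$, which exceeds $5^2(\epsilon+\eta)$.

## B The dependence on the horizon

**Proposition B.1.** *For every $T\ge2$ there is an instance with $m=5$ and $\eta>0$ on which LSM with exact expectations has error at least $2^{T/5}\eta/4$.*

*Proof.* Let $X_1$ be uniform on $\{0,\dots,5\}$, and let $X_t=X_1$ for $t\ge1$. Put $\beta=2^{1/5}$ and
$$c=(10,1,1,1,1,1),\qquad g_0=\lambda\,(0,1,\beta,\beta^2,\beta^3,\beta^4).$$
Obtain $g_{j+1}$ from $g_j$ by doubling its smallest positive entry. Then $g_j$ is a rearrangement of $\beta^jg_0$.

Set $Z_0=0$, $Z_T=c$ and $Z_{T-1-j}=c-g_j$ for $0\le j\le T-2$, with $\lambda>0$ small enough that these payoffs are positive. Then $C_t=c$ for $0<t<T$, and $U_0=\mathbb E[c]$. We choose each $\mathscr H_t$ to be a hyperplane $r^\perp$, in such a way that $Y_t=Z_t$.

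For $t=T-1$, let $r$ agree with $g_0$ on the states $1,\dots,5$, and choose $r(0)\in[-\lambda,0]$ so that $c-r\perp r$. This is possible by the intermediate value theorem. Then $F_t=c-r$, so the rule stops on the states $1,\dots,5$. On state $0$, all payoffs after date $0$ are equal. The approximation error is $\|r\|_{\mathbb P}\le2\lambda$.

For $0<t<T-1$, we have $Y_{t+1}=c-g$ with $g=g_{T-2-t}$. Let $a=g(i)$ be the smallest positive entry of $g$. Put $r(i)=-a$, put $r=g/2$ on the other four positive entries, and choose $r(0)$ so that $r\perp c$. Then $|r(0)|<a/5$, the approximation error is zero, and
$$(g-r)\cdot r=\Big(\tfrac14(\beta^2+\beta^4+\beta^6+\beta^8)-2\Big)a^2-r(0)^2>0.$$
Hence $F_t=c-g+\kappa r$ with $\kappa=(g\cdot r)/(r\cdot r)>1$. So $F_t(i)<1-2a=Z_t(i)$, and the rule stops at $i$. On all other states $Z_t=Y_{t+1}$. Thus $Y_t=Z_t$.

We conclude that $0<\eta\le2\lambda$, while the error is $\mathbb E[g_{T-2}]\ge\lambda\beta^{T-2}\ge2^{T/5}\eta/4$. $\square$
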